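# The Information Rate of Sequential Differential Privacy for Uniformly Random Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential differential privacy (SDP) hides the replacement of one item in an interaction history and the swap of any two. We study how much mutual information any $\epsilon$-SDP mechanism can retain about a uniformly random history of $L$ distinct items out of $m$. General results for differential privacy allow about $\lambda=\min\{\epsilon,\ln m\}$ nats per interaction. For $m=L$ and $\lambda\ge3$, we prove that the optimum is
$$\lambda\cdot\max\{1/2,\ c\ln(1+1/c)\}\pm O(\ln\lambda),\qquad c=e^\epsilon/L .$$
Half of the budget is therefore lost until $c$ reaches $c_*\approx0.398$. The constant $c_*$ is also the exact threshold from which the PriCDSR mechanism of Lin, Pan and Ming asymptotically attains the optimal rate, for $m=L$ and fixed $c$. For general $m$, our bounds give the leading term as $\lambda\to\infty$, except when $c>c_*$ stays bounded and $\ln m/\ln L$ stays strictly between $1$ and $3/2$.

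## I. Introduction

A cross-domain recommender system uses histories from an auxiliary domain to serve users in a target domain. Both the items in a history and their order are sensitive. Lin, Pan and Ming [1] introduced SDP to protect both, together with a system called PriCDSR. They evaluated its utility experimentally and gave no limit on what other mechanisms could achieve.

Since the target domain may run any model on the release, a useful limit should not depend on an accuracy measure or an output format. Mutual information has this property. Group privacy bounds it by $\epsilon$ per interaction. However, a swap changes two positions at once, so a mechanism that treats positions independently must split its budget between them. A mechanism with correlated noise, such as that of PriCDSR, might avoid this split.

In this paper, we determine when correlated noise avoids it, for uniformly random histories without padding. Our contributions are threefold.

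(i) For $m=L$, we prove that no mechanism beats $\epsilon/2$ to leading order while $e^\epsilon\le c_*L$, and we find the optimal curve above this threshold. The main step is a sharp entropy lower bound for log-Lipschitz distributions on permutations (Theorem 3).

(ii) We give two mechanisms that attain this curve, and extend the bounds to all $m\ge L$ (Theorem 2). One parameter range, stated after that theorem, remains open.

(iii) We show how far PriCDSR can be improved (Theorem 4). For $m=L\to\infty$ and fixed $c$, it retains a fraction $\min\{1,2c\ln(1+1/c)\}$ of the optimum. For $m\ge2L$ and sufficiently large $\epsilon\le\ln m$, it loses a factor $\Omega(m/e^\epsilon)$.

## II. Related Work

### A. Differential Privacy for Sequential Data

SDP and its first mechanism are due to [1]. Temporal local differential privacy [2] protects exchanges of values in a time series, and ranking differential privacy [3] protects the relocation of one item. Meehan et al. [4] protect order by Mallows shuffling, and Bailie, Gong and Meng [5] analyze the budget of a data swapping algorithm. To our knowledge, none of these works determines the optimal mutual information under swaps.

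### B. Information Bounds for Differential Privacy

McGregor et al. [6] bound mutual information by $O(\epsilon)$ per record. Wang et al. [7] find the exact optimum for one uniform symbol, which is our case $L=1$.

Alvim et al. [8] and Edwards et al. [9] bound min-entropy leakage using symmetries of the neighbouring graph. For uniform inputs, this also bounds mutual information. However, this route cannot give our result. On permutations with $e^\epsilon\le L$, the private Ewens shuffle of Section IV already has min-entropy leakage
$$\sum_{j=0}^{L-1}\ln\frac{(j+1)e^\epsilon}{e^\epsilon+j}\ \ge\ L(\epsilon-\ln4).$$
Our bound is asymptotically half of this when $e^\epsilon\le c_*L$.

### C. Entropy of Random Permutations

Bristiel and Caputo [10] prove entropy inequalities for permutations without a privacy constraint. Our proof starts from the pinning idea of Montanari [11] and of Raghavendra and Tan [12]: when coordinates are revealed in random order, the total dependence between pairs is limited. We combine it with the fact that swap privacy forces such dependence, and solve the resulting trade-off with an explicit potential function.

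## III. Preliminaries

### A. Problem Definition

There are $n$ users and an item set $[m]=\{1,\dots,m\}$. A history has length $L\le m$, its nonzero entries are distinct, and $0$ denotes padding. The histories form the rows of a matrix $\mathbf R$. Let $\mathcal X$ be the set of histories without padding. Logarithms are natural, $x_+=\max\{x,0\}$, and $O(\cdot)$ hides absolute constants unless it has a subscript. We write
$$\theta=e^\epsilon,\qquad c=\theta/L,\qquad \lambda=\min\{\epsilon,\ln m\},\qquad \gamma=\ln(m/L),$$
$$\phi=\phi(c)=\max\{1/2,\ c\ln(1+1/c)\}.$$
The function $c\ln(1+1/c)$ increases from $0$ to $1$. It equals $1/2$ at $c_*\approx0.398$. We will use $1-\phi\le1/(2c)$.

### B. Sequential Differential Privacy and Its Rate

**Definition 1 (SDP [1]).** Two histories are neighbours if they differ in one entry or by a swap of two entries. A mechanism $\mathcal M$ with a countable output set is $\epsilon$-SDP if changing one row to a neighbour changes the probability of each output by a factor of at most $\theta$.

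**Definition 2 (Information Rate).** Let the rows of $\mathbf R$ be independent and uniform on $\mathcal X$. The rate of $\mathcal M$ is $J(\mathcal M)=I(\mathbf R;\mathcal M(\mathbf R))/(nL)$. Its supremum over all $\epsilon$-SDP mechanisms is $J^*$.

**Definition 3 (Smooth Distribution).** A distribution $\mu$ on $\mathcal X$ is smooth if $\mu(x)\le\theta\mu(x')$ for all neighbours $x,x'\in\mathcal X$. Its entropy deficit is $D(\mu)=\ln|\mathcal X|-H(\mu)$.

A smooth distribution is positive everywhere, because the neighbouring graph is connected. Our upper bounds allow a mechanism to process all users jointly. Our constructions process each user separately and are private on padded histories as well.

## IV. BlockTag and HashShuffle

We describe both mechanisms for one history $x$, assuming $\lambda\ge3$.

**BlockTag** gives every item a noisy tag that indicates its block of positions, or its absence. Let
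$$\vartheta=e^\lambda,\qquad k=\lfloor\sqrt\vartheta/\lambda\rfloor\ge1,\qquad q=\lambda/\vartheta .$$
Position $i$ belongs to block $\beta(i)=\lceil ik/L\rceil$. Define a distribution on tags by $Q(b)=q$ for $b\in[k]$ and $Q(0)=1-kq$. Define weights
$$W_i(b)=\begin{cases}\vartheta,&b=\beta(i),\\ \sqrt\vartheta,&b\in[k]\setminus\{\beta(i)\},\\ 1,&b=0.\end{cases}$$
The normalizer $N=\sum_bQ(b)W_i(b)$ does not depend on $i$ and lies in $[\lambda,\lambda+2]$. The tags are drawn independently as follows.

1. An item absent from $x$ receives tag $b$ with probability $Q(b)$.
2. The item at position $i$ receives tag $b$ with probability $Q(b)W_i(b)/N$.

The output is the vector $(y_v)_{v\in[m]}$ of tags.

**HashShuffle** uses $K=\min\{m,\lfloor\theta/\epsilon\rfloor\}$ symbols.

1. Draw a permutation $\pi$ of $[L]$ from the Ewens distribution [13], which has $\Pr[\pi]=\theta^{\mathrm{cyc}(\pi)}/\prod_{j=0}^{L-1}(\theta+j)$. Here $\mathrm{cyc}$ counts cycles.
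2. Independently at each position $i$, output the residue $x_{\pi(i)}\bmod K$ with probability $\theta/(\theta+K-1)$, and each other residue with probability $1/(\theta+K-1)$.

The ingredients are standard. BlockTag adapts unary encoding [14], and the second step of HashShuffle is hashed randomized response [15]. Combining perturbation with shuffling is mentioned, without a privacy proof, in [1]. We use these mechanisms to show that our upper bound is tight. In general, they output tags and residues rather than item IDs.

## V. Privacy and Information Analysis

**Theorem 1.** *For $\lambda\ge3$, BlockTag and HashShuffle are $\epsilon$-SDP.*

*Proof.* **Case 1 (BlockTag).** Fix an output $y$. Put $V_i(v)=W_i(y_v)$ for $v\ne0$, and $V_i(0)=N$. As a function of $x$, the probability of $y$ is proportional to $\prod_iV_i(x_i)$. Every factor lies in $[1,\vartheta]$, so a replacement changes the product by a factor of at most $\vartheta\le\theta$. Also, $V_i(v)\le\sqrt\vartheta\,V_j(v)$ for all $i,j,v$, so the same holds for a swap.

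**Case 2 (HashShuffle).** For each fixed $\pi$, a replacement changes at most one input of randomized response. Swapping two entries by a transposition $\tau$ amounts to replacing the mixture weight $\Pr[\pi]$ by $\Pr[\tau\pi]$. The cycle counts of $\pi$ and $\tau\pi$ differ by one. In both situations, the ratio is at most $\theta$. ∎

**Theorem 2.** *For all $n\ge1$, $m\ge L\ge1$ and $\epsilon$ with $\lambda\ge3$,*
$$\max\{\phi\lambda,\ \min(\lambda,\gamma+\lambda/2)\}-O(\ln\lambda)\ \le\ J^*\ \le\ \min\{\lambda,\ \gamma+\phi\lambda\}+O(\ln\lambda).$$

In particular, we obtain the following values.

| Range | $J^*$, up to $\pm O(\ln\lambda)$ |
|---|---|
| $m=L$ | $\phi(c)\lambda$ |
| $c\le c_*$ | $\min\{\epsilon,\ \ln(m/L)+\epsilon/2\}$ |
| $c\ge\lambda$ or $\gamma\ge\lambda/2$ | $\lambda$ |

As $\lambda\to\infty$, the leading terms also agree if $c\to\infty$ or $\gamma=o(\lambda)$. They differ only along sequences where $c$ tends to a finite limit above $c_*$ and $\ln m/\ln L$ tends to a limit in $(1,3/2)$. We do not determine the leading constant there.

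The core of Theorem 2 is the following statement about permutations.

**Theorem 3.** *If $m=L$ and $3\le\epsilon\le2\ln L$, then every smooth $\mu$ satisfies*
$$D(\mu)\le L\epsilon\,\phi(c)+O(L\ln\epsilon).$$

### A. The Achievable Rate

**Lemma 1.** *Let $X$ be uniform on $\mathcal X$, and let $Y$ determine lists $\Lambda_1,\dots,\Lambda_L\subseteq[m]$. Suppose that $\Pr[X_i\in\Lambda_i]=\sigma$ and $\mathbb E[\,|\Lambda_i|\mid X_i\in\Lambda_i]\le M$ for every $i$. Then*
$$I(X;Y)/L\ge\sigma\ln(m/M)-\ln2-\xi,\qquad\text{where }\ \xi=\tfrac1L\ln\tfrac{m^L}{|\mathcal X|}\le1 .$$

*Proof.* Revealing whether $X_i\in\Lambda_i$ and applying Jensen's inequality gives
$$H(X_i\mid Y)\le\ln2+\sigma\ln M+(1-\sigma)\ln m .$$
Subtract the sum of these bounds from $H(X)=L(\ln m-\xi)$. Finally, $|\mathcal X|/m^L\ge L!/L^L\ge e^{-L}$. ∎

*Proof of the lower bound in Theorem 2.* For BlockTag, let $\Lambda_i$ be the set of items tagged $\beta(i)$. Then $\sigma=\lambda/N\ge\lambda/(\lambda+2)$. A block has at most $1+L/k$ positions. An item from another block enters $\Lambda_i$ with probability at most $1/\sqrt\vartheta$, and an absent item enters with probability $q$. Tags are independent given $X$, so we may take
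$$M=1+L/k+L/\sqrt\vartheta+mq\ \le\ 4\lambda m\,e^{-\min(\lambda,\gamma+\lambda/2)}.\tag{1}$$
Lemma 1 gives a rate of at least $\min(\lambda,\gamma+\lambda/2)-O(\ln\lambda)$. This proves the claim when $c\le c_*$, since then $\phi=1/2$.

For $c>c_*$, we also use HashShuffle. The sequence $X'=X\circ\pi$ is uniform on $\mathcal X$. Take residue classes as lists, so that $\sigma\ge1-1/\epsilon$ and $M=2m/K$. Since $\ln K\le\epsilon$, Lemma 1 gives
$$I(X';Y)/L\ge\ln K-O(1)\ge\lambda-O(\ln\lambda).\tag{2}$$
The Ewens distribution has $\mathbb E\,\mathrm{cyc}(\pi)=\sum_{j=0}^{L-1}\theta/(\theta+j)\ge L\phi$. Hence
$$H(\pi)=\sum_{j=0}^{L-1}\ln(1+j/\theta)+\epsilon\,(L-\mathbb E\,\mathrm{cyc}(\pi))\le O(L)+L\epsilon(1-\phi).$$
Moreover,
$$I(X;Y)=I(X,\pi;Y)-I(\pi;Y\mid X)\ge I(X';Y)-H(\pi).$$
Because $(1-\phi)(\epsilon-\lambda)\le(\ln c)_+/(2c)\le1$, the rate is at least $\phi\lambda-O(\ln\lambda)$. ∎

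### B. From Mechanisms to Smooth Distributions

**Lemma 2.** *We have $LJ^*\le\sup_\mu D(\mu)$, where $\mu$ ranges over smooth distributions.*

*Proof.* Let $Y=\mathcal M(\mathbf R)$. By the chain rule, and because conditioning reduces entropy,
$$I(\mathbf R;Y)\le\sum_u\big(\ln|\mathcal X|-H(\mathbf R_u\mid Y,\mathbf R_{-u})\big).$$
Given $Y=y$ and the other rows, the law of $\mathbf R_u$ is proportional to the likelihood of $y$. It is therefore smooth. ∎

**Lemma 3.** *Let $X\sim\mu$ with $\mu$ smooth, and condition on some entries of $X$. At any other position, the conditional probabilities of two unused items differ by a factor of at most $\theta$. Consequently, $D(\mu)\le L\lambda$.*

*Proof.* Exchanging the names of two unused items is a bijection between the two events. It preserves the conditioned entries and acts on each history as one swap or one replacement. This proves the first claim. It follows that every term in
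$$D(\mu)=\sum_{\ell=1}^L\mathbb E\ln\big[(m-\ell+1)\,\mu(X_\ell\mid X_{<\ell})\big]$$
is at most $\min\{\epsilon,\ln m\}$. ∎

*Proof of the upper bound in Theorem 2, assuming Theorem 3.* Let $\lambda_0=\min\{\epsilon,\ln L\}\le\lambda$. We claim that a smooth distribution on permutations of $L$ items has deficit at most $L(\phi\lambda_0+O(\ln\lambda))$.

**Case 1:** $\lambda_0<3$. Lemma 3 suffices.

**Case 2:** $\lambda_0\ge3$ and $c\ge\ln L$. Then $\phi\lambda_0\ge\lambda_0-1/2$, and Lemma 3 again suffices.

**Case 3:** $\lambda_0\ge3$ and $c<\ln L$. Then $3\le\epsilon\le\lambda_0+\ln\lambda_0\le2\ln L$, and Theorem 3 applies.

For general $m$, condition on the set of items in $X$. This leaves a smooth distribution on their permutations, so
$$D(\mu)\le\ln\binom mL+L(\phi\lambda+O(\ln\lambda)).$$
Now use $\ln\binom mL\le L(\gamma+1)$ together with Lemmas 2 and 3. ∎

### C. The Entropy Bound for Permutations

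We now prove Theorem 3 and keep its assumptions throughout this subsection. The idea is as follows. Suppose that two positions are both highly predictable. By smoothness, their predicted items must sometimes appear swapped. On that event, the first position holds an unexpected item, but revealing the second position makes this item predictable. Predictability must therefore grow as positions are revealed, and it has only limited room to grow.

Let $X\sim\mu$, and reveal its positions in an independent, uniformly random order. When $s$ positions remain, let $S$ be their set, and let $\mathcal F$ record $S$ and the entries outside $S$. For distinct $i,j\in S$, define
$$P_i(v)=\Pr[X_i=v\mid\mathcal F],\qquad P_{ij}(v,w)=\Pr[X_i=v,X_j=w\mid\mathcal F],\qquad \rho_i=sP_i(X_i).$$
On the unused items, $(P_i(v))$ is a doubly stochastic $s\times s$ matrix. By Lemma 3, $0<\rho_i\le\min\{s,\theta\}$.

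We measure predictability by two functions,
$$f(\rho)=(1-\epsilon/\rho)_+,\qquad g(\rho)=\tfrac1\epsilon\big(\ln(\rho/\epsilon)\big)_+ .$$
For $0<\rho\le\theta$, they satisfy
$$0\le g\le f\le1,\qquad g\,(1-f)\le1/\epsilon.\tag{3}$$
Indeed, both vanish for $\rho\le\epsilon$. Otherwise, put $x=\ln(\rho/\epsilon)\in[0,\epsilon-\ln\epsilon]$. Then $g(1-f)=xe^{-x}/\epsilon$. The difference $f-g=1-e^{-x}-x/\epsilon$ is concave, with endpoint values $0$ and $(\ln\epsilon)/\epsilon-\epsilon/\theta\ge0$.

Write $f_i=f(\rho_i)$ and $g_i=g(\rho_i)$. For uniform $i\in S$, and uniform $j\in S\setminus\{i\}$ when $s\ge2$, let
$$a_s=\mathbb Ef_i,\qquad h_s=\mathbb Eg_i,\qquad d_s=\mathbb E(g_i+g_j-1)_+ .$$
By the chain rule, $D(\mu)$ is the sum of $\mathbb E\ln\rho_i$ over the $L$ stages. Therefore,
$$D(\mu)\le\epsilon\sum_{s=1}^Lh_s+L\ln\epsilon.\tag{4}$$
Set $\eta=(\ln\epsilon)/\epsilon$ and $r_s=4\epsilon/s^2+4/(\epsilon s)$.

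**Lemma 4.** *For $2\le s\le L$, both $a_{s-1}-a_s$ and $h_{s-1}-h_s$ are at least $(d_s-7\eta)_+/\theta-r_s$.*

*Proof.* Let $j$ be the next position revealed, and let $i$ be uniform in $S\setminus\{j\}$. After this step, $\rho_i$ becomes
$$\rho'=(s-1)\,P_{ij}(X_i,X_j)/P_j(X_j).$$
For $\chi\in\{f,g\}$, we bound $\mathbb E[\chi(\rho')-\chi(\rho_i)]$ by splitting according to the value of $\rho_i$.

**Case 1: $\rho_i>\epsilon$.** Double stochasticity gives
$$\mathbb E\Big[\frac1{\rho'}\,\Big|\,\mathcal F,i,X_i=v\Big]=\frac{\sum_{j\ne i}\sum_{w\ne v}P_j(w)}{(s-1)^2P_i(v)}=\frac{s-2+P_i(v)}{(s-1)^2P_i(v)}\le\frac1{\rho_i}+\frac1{(s-1)^2}.$$
The function $z\mapsto\chi(1/z)$ is convex and nonincreasing. At $z=1/\rho_i$, its slope has magnitude $\epsilon$ for $f$, and $\rho_i/\epsilon\le s/\epsilon$ for $g$. By the tangent inequality and $(s-1)^2\ge s^2/4$, this case contributes at least $-r_s$.

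**Case 2: $\rho_i\le\epsilon$.** Here $\chi(\rho_i)=0$. Since $\rho'\le\theta$, (3) shows that this case contributes at least $\mathbb E[g(\rho')\mathbf 1\{\rho_i\le\epsilon\}]$. Given $\mathcal F,i,j$, this expectation equals
$$\sum_{v\ne w}P_{ij}(w,v)\;g\Big(\frac{(s-1)P_{ij}(w,v)}{P_j(v)}\Big)\,\mathbf 1\{sP_i(w)\le\epsilon\}.$$
Smoothness under swaps gives $P_{ij}(w,v)\ge P_{ij}(v,w)/\theta$. We substitute this in both places, using that $g$ is nonnegative and nondecreasing. The contribution is then at least
$$\frac1\theta\,\mathbb E\big[g(\rho^\circ)\,\mathbf 1\{sP_i(X_j)\le\epsilon\}\big],\qquad \rho^\circ=\frac{(s-1)P_{ij}(X_i,X_j)}{\theta P_j(X_i)}.\tag{5}$$

Consider the three random variables
$$sP_i(X_j),\qquad sP_j(X_i),\qquad \frac{P_i(X_i)P_j(X_j)}{P_{ij}(X_i,X_j)}.$$
The first has mean at most $s/(s-1)\le2$, because the items $X_j$, $j\in S$, are distinct. The same holds for the second. The third has mean at most $1$. By Markov's inequality, all three are at most $\epsilon$ with probability at least $1-5/\epsilon$.

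On this event, the indicator in (5) equals one, and $\rho^\circ\ge\rho_i\rho_j/(2\theta\epsilon^2)$. If $g_i+g_j>1$, then $g_i$ and $g_j$ are both positive, so $\rho_i\rho_j=\epsilon^2\theta^{g_i+g_j}$. Hence, on the whole event,
$$g(\rho^\circ)\ge(g_i+g_j-1)_+-\ln(2\epsilon)/\epsilon .$$
The expectation in (5) is thus at least $d_s-5/\epsilon-\ln(2\epsilon)/\epsilon\ge d_s-7\eta$. It is also nonnegative. Adding the two cases proves the lemma. ∎

**Lemma 5.** *For $2\le s\le L$ and $p\in[0,1]$,*
$$2p(2-p)h_s-2p(1-p)a_s-d_s\le p^2+2/\epsilon+1/s .$$

*Proof.* Fix $X$ and $S$. Let $\bar f$ and $\bar g$ be the averages of $f_i$ and $g_i$ over $S$. Let $\bar d$ be the average of $(g_i+g_j-1)_+$ over distinct pairs. By (3),
$$(g_i+g_j-1)_+\ge f_if_j(g_i+g_j-1)\ge g_if_j+f_ig_j-f_if_j-2/\epsilon .$$
Average over all $s^2$ pairs and put $y=2\bar g-\bar f\le\bar f$. The diagonal contributes at most $1/s$ to the left side. As $\bar d\ge0$, we obtain $\bar d+1/s+2/\epsilon\ge\bar fy_+$. Also,
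$$2p(2-p)\bar g-2p(1-p)\bar f=p(2-p)y+p^2\bar f .$$
It therefore suffices to show that
$$p(2-p)y+p^2\bar f-\bar fy_+\le p^2 .$$
This is immediate for $y\le0$. On $[0,\bar f]$, the left side is affine in $y$, and at $y=\bar f$ it equals $2p\bar f-\bar f^2\le p^2$. Taking expectations completes the proof. ∎

*Proof of Theorem 3.* Let $T=\min\{1/c,1/c_*\}<3$ and $\Delta=T/L$. Then
$$\Delta\le1/\theta,\qquad \ln(1+T)/T=\phi\ge1/2 .$$

**Step 1: the weights.** On $[0,T]$, define
$$p(t)=\frac1{1+t},\qquad G(t)=\frac{(T-t)(1+t)}{1+T},\qquad A(t)=\int_t^T2Gp(1-p),\qquad B=G-A .$$
Direct computation gives $0\le G\le T$, $G'=2Gp-1\le1$, and
$$A'=-2Gp(1-p),\qquad B'=2Gp(2-p)-1,\qquad G(0)+\int_0^TGp^2=\ln(1+T).\tag{6}$$
The second derivatives of $A$ and $B$ are bounded by an absolute constant.

Clearly, $A\ge0$. For $B$, we have
$$B(0)=2\ln(1+T)-T\ge0,\qquad B(T)=0,\qquad B'(t)=\frac{(T-1)(1+3t)-4t^2}{(1+T)(1+t)}.$$
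If $T\le1$, then $B'\le0$. If $T>1$, then $B'$ starts positive and changes sign at most once. In either case, $B\ge\min\{B(0),B(T)\}=0$. The condition $B(0)\ge0$ is where the constant $c_*$ arises.

**Step 2: one step of the potential.** Let $\Phi_s=A(s\Delta)\,a_s+B(s\Delta)\,h_s$. Below, all functions are evaluated at $(s-1)\Delta$. By Lemma 4, the nonnegativity of $A$ and $B$, and Taylor's theorem,
$$\Phi_{s-1}-\Phi_s\ge G\big(\Delta(d_s-7\eta)-r_s\big)-\Delta(A'a_s+B'h_s)-O(\Delta^2).$$
Substituting (6) and applying Lemma 5 gives
$$\Phi_{s-1}-\Phi_s\ge\Delta h_s-\Delta Gp^2-\Delta G\Big(7\eta+\frac2\epsilon+\frac1s\Big)-Gr_s-O(\Delta^2).\tag{7}$$

**Step 3: summation.** We sum (7) over $s_0<s\le L$, where $s_0=\lceil L/\epsilon\rceil$. Since $L\ge e^{\epsilon/2}$, we have $\epsilon^2/L=O(\eta)$. Thus $1/s=O(\eta)$ in this range, and
$$\sum_{s_0<s\le L}r_s\le\frac{4\epsilon}{s_0}+\frac4\epsilon\ln\frac L{s_0}=O(\eta).$$
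The error terms in (7) therefore sum to $O(T\eta)$.

At the endpoints, $\Phi_L=0$ and $\Phi_{s_0}\le G(s_0\Delta)\le G(0)+O(T\eta)$. The function $Gp^2$ is decreasing and $s_0\ge1$, so the terms $\Delta Gp^2$ sum to at most $\int_0^TGp^2$. By (6),
$$\Delta\sum_{s_0<s\le L}h_s\le\ln(1+T)+O(T\eta).$$
Dividing by $\Delta$, and using $h_s\le1$ for $s\le s_0$, gives $\sum_sh_s\le L(\phi+O(\eta))$. Inequality (4) now proves the theorem. ∎

## VI. Analytical Evaluations

We address three research questions. RQ1: How far can the rate of PriCDSR be improved? RQ2: What does protecting order cost? RQ3: What do the bounds imply for other notions of accuracy?

### A. Comparison with PriCDSR (RQ1)

The mechanism $\mathcal M_0$ of [1] scans a working copy of the history. At each position, it outputs either $0$ or an item not yet output. The current entry has weight $\theta$, and every other choice has weight $1$. If the chosen symbol is a nonzero item that occurs later, the two entries are swapped. Otherwise, the current entry is overwritten.

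**Theorem 4.** *For all $m\ge L$ and $\epsilon>0$,*
$$J(\mathcal M_0)\le\epsilon c\ln\frac{\theta+m}{\theta+m-L}\le\frac{\epsilon\theta}{\theta+m-L}.$$
*If $m=L\to\infty$ with $c$ fixed, then $J(\mathcal M_0)/J^*\to\min\{1,\,2c\ln(1+1/c)\}$.*

*Proof.* Let $Y$ be the output on a uniform $X\in\mathcal X$. Let $U_\ell\ge m-\ell+1$ be the number of items absent from $Y_{<\ell}$. The current entry at step $\ell$ is one of these items, and it is determined by $(X,Y_{<\ell})$. The algorithm commutes with relabelling items, so this entry is uniform among them given $Y_{<\ell}$. Given the past, $Y_\ell$ depends on $X$ only through this entry. Hence
$$I(X;Y_\ell\mid Y_{<\ell})=\mathbb E\Big[\frac{\epsilon\theta}{\theta+U_\ell}-\frac{\theta+U_\ell-1}{\theta+U_\ell}\ln\frac{\theta+U_\ell-1}{U_\ell}\Big].$$
Dropping the second term and comparing the sum with an integral proves the upper bound.

Now let $m=L$. Then $U_\ell-(L-\ell+1)$ counts the zeros output so far, and its mean is at most $L/\theta=1/c$. By Jensen's inequality, the first terms sum to at least
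$$\epsilon\theta\ln\Big(1+\frac L{\theta+1+1/c}\Big).$$
The subtracted terms sum to at most $\sum_{j=1}^L\ln(1+\theta/j)\le L\ln(e(1+c))$. Therefore, $J(\mathcal M_0)=\epsilon c\ln(1+1/c)-O_c(1)$. Since $\lambda=\epsilon-O_c(1)$, Theorem 2 gives the limit. ∎

For $m\ge2L$ and $3\le\epsilon\le\ln m$, we obtain $J(\mathcal M_0)\le2\epsilon\theta/m$, while $J^*\ge\epsilon/2-O(\ln\epsilon)$. The ratio is $\Omega(m/\theta)$ once $\epsilon$ exceeds an absolute constant.

The gap is already large at the catalogue size $m=236{,}049$ of the Book domain in [1]. The table below evaluates Theorem 4 and Lemma 1, using $M$ from (1) and $\xi\le\ln\frac m{m-L}$. Its entries are bounds in nats per interaction, valid for every $L\le1000$. They concern uniform histories and do not measure recommendation quality.

| $\epsilon$ | PriCDSR | BlockTag |
|---|---|---|
| 5 | at most 0.0032 | at least 1.6 |
| 10 | at most 0.86 | at least 5.2 |

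We have not used the privacy theorem of [1], which fails as stated on padded histories. Take the neighbours $(0,1,2)$ and $(0,2,1)$ and the output $(1,0,2)$. The three steps have weights $1,\theta,\theta$ on the first input and $1,1,1$ on the second, with equal normalizers. The likelihood ratio is therefore $e^{2\epsilon}$.

### B. The Cost of Protecting Order (RQ2)

Without its shuffle, HashShuffle still protects replacements, and (2) gives it a rate of at least $\lambda-O(\ln\lambda)$. For $m=L$ and $c\le c_*$, Theorem 2 shows that also protecting swaps halves this rate to leading order, however the noise is correlated. For $\gamma\ge\lambda/2$, protecting swaps costs nothing to leading order.

### C. Other Notions of Accuracy (RQ3)

Suppose that each output of a single-user $\epsilon$-SDP mechanism counts as accurate for at most a fraction $e^{-\kappa L}$ of $\mathcal X$. Suppose also that the output is accurate with probability at least $1-\delta$ on every history in $\mathcal X$. Revealing whether it is accurate gives $H(X\mid Y)\le\ln2+\ln|\mathcal X|-(1-\delta)\kappa L$ for uniform $X$. Therefore,
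$$(1-\delta)\kappa\le J^*+(\ln2)/L .$$

Take $m=L\to\infty$, $\delta\to0$ and $\kappa=\alpha\ln L$ with $\alpha$ fixed. Since $J^*$ is nondecreasing in $\epsilon$, Theorem 2 has two consequences.

- If $0<\alpha\le1/2$, then $\epsilon\ge(2\alpha-o(1))\ln L$.
- If $1/2<\alpha<1$, then $e^\epsilon\ge(c_\alpha-o(1))L$, where $c_\alpha\ln(1+1/c_\alpha)=\alpha$.

The general bound $J^*\le\epsilon$ gives only $\epsilon\ge(\alpha-o(1))\ln L$.

## VII. Conclusions and Future Work

We determined the information rate of SDP on uniformly random permutations up to an additive $O(\ln\lambda)$. To leading order, independent block tags are optimal below $e^\epsilon=c_*L$, and Ewens shuffling is optimal above it. The same entropy bound gives the leading term for larger catalogues, apart from the range stated after Theorem 2. That range remains open, as do the exact rate at a fixed small budget and the rates for nonuniform histories.
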